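# Subspace Clustering on Dimensionality-Reduced Data without an Inradius Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic guarantees for sparse subspace clustering (SSC) on compressed data require a projected dimension that diverges as the inradius of the data shrinks. We ask whether this cost belongs to the problem or to the algorithm, and show that a count can replace the inradius. Suppose that $N$ points lie on sufficiently incoherent subspaces of dimension at most $r$, and that each subspace holds $q\le r$ more points than its dimension. The points are in general position and otherwise arbitrary. Then a polynomial-time algorithm recovers the clusters exactly from $O(r^2q^{-1}\log N)$ Gaussian measurements per point. The guarantee extends to adversarial noise. On such data, SSC can require almost the full dimension of the data span. We also show that our tolerance for embedding distortion is optimal up to a constant, and we prove a lower bound of the matching order $r^2q^{-1}\log N$ against low-degree polynomial tests.

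## 1 Introduction

In subspace clustering, one is given $N$ points near a union of $k$ subspaces of dimension at most $r$ and must group them by subspace. The best-studied method is SSC (Elhamifar and Vidal, 2013), which regresses each point on the others:
$$\min_{c}\ \|x_i-Xc\|_2^2+2\lambda\|c\|_1\quad\text{s.t. } c_i=0. \tag{1.1}$$
By $\lambda=0$ we mean minimizing $\|c\|_1$ subject to $x_i=Xc$ and $c_i=0$.

Wang, Wang and Singh (2016a) analyzed SSC after the data are mapped to $\mathbb R^p$ by a subspace embedding. They assume that the *inradius* $\rho$, which measures how well each cluster fills its subspace, exceeds an incoherence parameter $\mu$. Their condition on the distortion is $\epsilon=O(\Delta^2\lambda^{3/2})$, where $\Delta\le\rho$ is the gap between the two and $\lambda<\rho/2$. For a Gaussian projection, this asks for $p$ of order at least $(r+\log N)/\rho^7$.

The inradius can be arbitrarily small on an easy instance. Orthogonal subspaces, for example, can be clustered before compression however unevenly their points are spread. This suggests a question:

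*How far can the data be compressed, and still be clustered efficiently, if nothing is assumed about how well the points fill their subspaces?*

The answer depends on the *surplus* $q$, the number of points in a cluster beyond its dimension. Our contributions are as follows.

- **An inradius-free guarantee.** We replace $\rho$ by $\tau=\sqrt{q/(r(r+q-1))}$. If $\tau$ exceeds a suitable incoherence $\alpha$, a merging algorithm recovers the clusters exactly with $p=O((\tau-\alpha)^{-2}\log N)$. For $\alpha\le\tau/2$ this is $O((r+r^2/q)\log N)$.
- **A separation from SSC.** Even for orthogonal subspaces, SSC can fail for all $\lambda$ when $p\le(k-1)r$, although the data span only $kr$ dimensions.
- **The distortion threshold.** For orthogonal subspaces and $q=1$, every embedding of distortion below $1/r$ allows efficient recovery, while distortion $1/r$ can destroy identifiability. For $q\le r$ the threshold has order $\sqrt q/r$.
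- **A trade-off between points and measurements.** For orthogonal subspaces, exhaustive search needs only $p=r+1$. For $q\le r$, low-degree polynomials need $pq$ of order $r^2\log N$, which our algorithm attains.

### 1.1 Problem setup and notations

**Notations.** The clean data $Y=(y_1,\dots,y_N)\in\mathbb R^{d\times N}$ have unit columns, and $N\ge2$. The clusters $S_1,\dots,S_k$ partition $[N]$. We write $L(A)=\operatorname{span}\{y_i:i\in A\}$, $\mathcal U_\ell=L(S_\ell)$, $r_\ell=\dim\mathcal U_\ell$ and $r=\max_\ell r_\ell$. The orthogonal projector onto $V$ is $P_V$. As in Wang, Wang and Singh (2016a), the *normalized affinity* of two nonzero subspaces is
$$\operatorname{aff}(V,W)=\frac{\|P_VP_W\|_F}{\sqrt{\dim V\cdot\dim W}}.$$
The letter $C$ denotes absolute constants.

**Models.** The data are $X=Y+Z$ with $\|z_i\|\le\eta$ for all $i$. In the *fully deterministic* model, $Y$ and $Z$ are arbitrary. In the *semi-random* model, the subspaces are fixed and the points are independent and uniform on their unit spheres. A random projection $\Psi\in\mathbb R^{p\times d}$ is always independent of the data. Algorithms see only $\widetilde X=\Psi X$, and a tilde denotes an image under $\Psi$.

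**Methods.** *Span merging* attaches a subspace $V(A)\subseteq\mathbb R^p$ to each group $A\subseteq[N]$. Without noise, $V(A)=\operatorname{span}\{\tilde x_i:i\in A\}$. Given a threshold $\theta$, it proceeds as follows.

1. Start with $N$ singleton groups.
2. Find the two groups with the largest $\operatorname{aff}(V(A),V(A'))$.
3. If this value is at least $\theta$, merge them and return to Step 2. Otherwise stop.

If $k$ is known, one can drop $\theta$ and stop when $k$ groups remain.

**Evaluation measures.** We require *exact clustering*: the output must be $\{S_1,\dots,S_k\}$. For SSC we use the usual *subspace detection property*, which asks that each solution of (1.1) be nonzero and supported on the correct cluster.

### 1.2 Related work

The deterministic analyses of SSC by Soltanolkotabi and Candès (2012) and Wang and Xu (2016) depend on the inradius. So does the exact clustering guarantee of Wang, Wang and Singh (2016b), who merge estimated subspaces after running SSC. In the noiseless semi-random model with $\kappa r$ points per subspace, Heckel, Tschannen and Bölcskei (2017) show that SSC has no false connections with $p$ of order $r\log^2N/\log\kappa$. They, and Li and Gu (2018), bound the change in affinity under projection. Lemma 5.3 is an estimate of that kind. Identifiability from $r+1$ measurements is studied by Pimentel-Alarcón, Balzano and Nowak (2016).

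Agglomerative subspace clustering goes back at least to Ma et al. (2007). The closest algorithm to ours is that of Bühlmann et al. (2013), who merge groups of variables by their top canonical correlation. They assume that correlations within clusters are large enough. We derive such a bound from a dimension count, using the argument of Welch (1974), applied to subspaces as in Conway, Hardin and Sloane (1996). Using normalized affinity in place of the top canonical correlation saves a factor $r$ in our bound on $p$.

Kelner et al. (2024) obtain condition-free sparse regression, with quadratic dependence on sparsity, for designs that are well conditioned up to a diagonal rescaling and a low-rank term. In our setting, every cluster may be ill conditioned in its own directions. They and Ding et al. (2021) prove quadratic low-degree bounds for a single planted dependency, building on Bandeira, Kunisky and Wein (2020). The case $q=1$ of Theorem 4.3 is a variant of those bounds. What is new is the dependence on $q$, together with an algorithm that attains it for all point configurations.

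## 2 Dimension reduction methods

We say that $\Psi$ has *distortion* $\epsilon$ on a subspace $W$ if $\big|\|\Psi w\|^2-\|w\|^2\big|\le\epsilon\|w\|^2$ for all $w\in W$. Span merging needs high accuracy only on small spans.

**Definition 2.1 (Graded embedding).** $\Psi$ is a *$\gamma$-graded embedding* of $Y$ if, for each $m\in[r]$, it has distortion $\gamma\sqrt m$ on the span of any $2m$ or fewer columns taken from at most two clusters.

Any map with distortion $\gamma$ on all sums $\mathcal U_\ell+\mathcal U_{\ell'}$ is $\gamma$-graded. Our results therefore apply to row sampling, fast transforms and sparse sketches whenever these are subspace embeddings. For Gaussian maps, the graded property costs less.

**Proposition 2.1.** *Let $0<\gamma\le r^{-1/2}$ and $0<\delta\le1/2$. Let $\Psi$ have independent $\mathcal N(0,1/p)$ entries, with $p\ge169\gamma^{-2}\log(N/\delta)$. With probability at least $1-\delta$, $\Psi$ is a $\gamma$-graded embedding of $Y$ and $\|\Psi z_i\|\le2\eta$ for all $i$.*

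The proof is in Appendix A.

## 3 Main results

### 3.1 Deterministic model: the noiseless case

Two quantities take the place of subspace incoherence and inradius.

**Definition 3.1 (Span incoherence).** Let $\alpha$ be the largest value of $\operatorname{aff}(L(A),L(A'))$ over nonempty subsets $A,A'$ of two different clusters.

Thus $\alpha$ is at most the cosine of the smallest angle between two of the subspaces, and $\alpha=0$ when they are orthogonal.

**Definition 3.2 (Surplus).** Cluster $\ell$ has *surplus* $q_\ell\ge1$ if every partition of $S_\ell$ into parts $A_j$, all with $\dim L(A_j)<r_\ell$, satisfies
$$\sum_j\dim L(A_j)\ge r_\ell+q_\ell.$$

This condition involves only ranks. There are three basic cases.

- Surplus $1$ means exactly that the cluster cannot be split into two parts with independent spans.
- A cluster has surplus $q$ if it contains $r_\ell+q$ points in *general position*, meaning that any $r_\ell$ of them are independent. Indeed, those of these points that fall in a non-spanning part are independent.
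- A one-dimensional cluster has every surplus.

Define
$$\tau=\min_\ell\sqrt{\frac{q_\ell}{r_\ell(r_\ell+q_\ell-1)}},\qquad \Gamma=\tau-\alpha. \tag{3.1}$$
Note that $\Gamma\le\tau\le r^{-1/2}$. The guarantees below remain valid if $\tau$ is replaced by a lower bound and $\alpha$ by an upper bound.

**Theorem 3.1 (Span merging on noiseless data).** *Suppose that $Z=0$, $\Gamma>0$, and $\Psi$ is a $(\Gamma/10)$-graded embedding. Then span merging clusters exactly, given either $k$ or any $\theta\in[\alpha+\Gamma/4,\tau]$. In particular, for Gaussian $\Psi$ it succeeds with probability at least $1-\delta$ if*
$$p\ge C\,\Gamma^{-2}\log(N/\delta).$$

If every cluster has surplus $q$ and $\alpha\le\tau/2$, it suffices that
$$p\ge C\Big(r+\frac{r^2}{q}\Big)\log\frac N\delta. \tag{3.2}$$
With $2r$ points in general position per subspace, this is $O(r\log N)$, however ill conditioned the points are. Wang, Wang and Singh (2016a) conjectured this rate for Lasso SSC. We obtain it for a different algorithm, with no randomness in the data and no inradius condition.

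Further points need not increase $p$ at all. In *online span merging*, the points are read one at a time. A point that lies in the span of an existing group joins that group. Any other point starts a new group, after which Steps 2–3 are run.

**Corollary 3.1.** *Suppose that $Z=0$, $\Gamma>0$, and each cluster is in general position with $|S_\ell|\ge r_\ell+q_\ell$. Let $N_0=\sum_\ell(r_\ell+q_\ell)$. For Gaussian $\Psi$ with $p\ge C\Gamma^{-2}\log(N_0/\delta)$, online span merging with $\theta=\tau$ clusters exactly with probability at least $1-\delta$. It uses $N\cdot\operatorname{poly}(N_0,p)$ arithmetic operations.*

### 3.2 Deterministic model: the noisy case

Noise can split a cluster that is nearly decomposable (Wang, Wang and Singh, 2016b), so we need a quantitative version of surplus.

**Definition 3.3 (Surplus at scale $s$).** For $0<s<1$ and $A\subseteq S_\ell$, let $\dim_s(A)$ be the least dimension of a subspace that is within distance $s$ of every $y_i$, $i\in A$. Surplus *at scale $s$* is defined as in Definition 3.2, with $\dim_s(A_j)$ in place of $\dim L(A_j)$.

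For example, it suffices that the cluster contain $r_\ell+q_\ell$ points of which any $r_\ell$ have smallest singular value above $s\sqrt{r_\ell}$.

We also change the subspace attached to a group, using the local maximum-volume principle of Gu and Eisenstat (1996). Fix a resolution $t>0$ and set
$$\Phi(B)=t^{-|B|}\sqrt{\det(\widetilde X_B^\top\widetilde X_B)},\qquad \Phi(\emptyset)=1.$$
Start from $B=\emptyset$. Add, delete or exchange one element of $A$ as long as doing so more than doubles $\Phi(B)$. Call the final set a *skeleton* of $A$, and let $V(A)$ be the column span of $\widetilde X_B$.

**Theorem 3.2 (Span merging under deterministic noise).** *Suppose that each cluster has surplus $q_\ell$ at scale $s$, and that $\Gamma>0$. Let $\Psi$ be a $(\Gamma/10)$-graded embedding of $Y$ with $\|\Psi z_i\|\le2\eta$ for all $i$. If*
$$\frac{48\sqrt r\,\eta}{\Gamma}\le t\le\frac s3, \tag{3.3}$$
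*then span merging with resolution $t$ clusters exactly, given either $k$ or $\theta=\tau-\Gamma/2$. It uses $\operatorname{poly}(N,p,\log(1/t))$ arithmetic operations. For Gaussian $\Psi$, the hypotheses on $\Psi$ hold with probability at least $1-\delta$ if $p\ge C\Gamma^{-2}\log(N/\delta)$.*

The conditioning $s$ thus limits the noise level, but does not affect the projected dimension.

### 3.3 Semi-random model

For random points, span incoherence is controlled by the affinities of the subspaces themselves. In particular, the subspaces may intersect.

**Corollary 3.2.** *Consider the noiseless semi-random model with $|S_\ell|\ge\kappa r_\ell$ for some $\kappa>1$, and let $\Psi$ be Gaussian. Span merging, given $k$, clusters exactly with probability $1-O(1/N)$ if*
$$\max_{\ell\ne\ell'}\operatorname{aff}(\mathcal U_\ell,\mathcal U_{\ell'})\le\frac{\sqrt{1-1/\kappa}}{80\sqrt r\log N}\qquad\text{and}\qquad p\ge\frac{Cr\log N}{1-1/\kappa}.$$

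For constant $\kappa$, this dimension is smaller by a factor $\log N$ than that of Heckel, Tschannen and Bölcskei (2017), and the conclusion is exact clustering.

## 4 Impossibility results

Throughout this section, the data are noiseless and the subspaces are mutually orthogonal, so $\alpha=0$.

### 4.1 SSC needs the inradius

We consider the procedure of Wang, Wang and Singh (2016a): project, normalize the columns, and solve (1.1).

**Theorem 4.1.** *Let $k,r\ge2$, $n>r$ and $2\le p\le(k-1)r$. There is a data set on $k$ orthogonal $r$-dimensional subspaces, with $n$ points in general position on each, such that the following holds for Gaussian $\Psi$. With probability at least $1-\frac1{(k-1)r}$, the subspace detection property fails simultaneously for every $\lambda\ge0$.*

If $n\ge2r$, Corollary 3.1 clusters the same data with $p=O(r\log(kr))$.

### 4.2 The distortion threshold

**Theorem 4.2.**

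*(a) If $\Psi$ has distortion $\epsilon<\tau$ on every $\mathcal U_\ell+\mathcal U_{\ell'}$, then span merging with $\theta=\tau$ clusters exactly.*

*(b) Let $1\le q\le r$. Put $\epsilon=1/r$ if $q=1$, and $\epsilon=5\sqrt q/r$ otherwise. There are data sets $Y,Y'$ and a map $\Psi$ with $\Psi Y=\Psi Y'$ such that:*

- *every cluster of either data set consists of $r+q$ points in general position in dimension $r$;*
- *$\Psi$ has distortion $\epsilon$ on every sum of two subspaces of the same data set;*
- *no two indices share a cluster in both $Y$ and $Y'$.*

In part (b), no algorithm can succeed on both data sets, even if it knows $\Psi$. The two parts meet exactly for $q=1$, where $\tau=1/r$. They are within a factor $5\sqrt2$ for all $q\le r$.

### 4.3 A low-degree lower bound

With unlimited computation, a Gaussian projection to $p=r+1$ suffices. It almost surely preserves the rank of every set of at most $r+1$ points. Every minimal dependent set of $Y$ has at most $r+1$ points and lies in one cluster, and these sets connect each cluster of surplus $1$. Enumerating them takes $N^{r+O(1)}$ time. We now give evidence that efficient algorithms need (3.2).

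Let $1\le q\le r$ and $n=r+q$. Fix unit vectors $f_1,\dots,f_n$ in general position in $\mathbb R^r$ with $|\langle f_i,f_j\rangle|\le5\sqrt q/r$ for $i\ne j$. These exist by Lemma 5.5. For Gaussian $\Psi$, consider two laws of $\sqrt p\,\Psi Y$.

- Under $\mathbb Q$, the columns of $Y$ are orthonormal, and each is a cluster.
- Under $\mathbb P$, one cluster is an isometric copy of $f_1,\dots,f_n$, placed at uniformly random indices. The other columns are singleton clusters, orthogonal to it and to each other.

Both instances have $\alpha=0$ and surplus $q$. When $p>r$, an exact clustering algorithm distinguishes them: check whether it returns a group of more than $r$ points whose compressed rank is at most $r$.

**Theorem 4.3.** *Suppose that $N\ge8r^3$ and*
$$D(p+D)\le\frac{r^2\log^2N}{900\,q}.$$
*Then every polynomial $f$ of degree at most $D$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le N^{-1/6}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

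In particular, if $r\to\infty$ and $p=o(r^2q^{-1}\log N)$, no polynomial of degree $O(\log N)$ separates the two laws. This matches (3.2), including the logarithm.

Degree $O(\log N)$ is the customary proxy for polynomial time (see Ding et al., 2021), but Theorem 4.3 is not a hardness proof for all algorithms. The proxy can fail, as Jia and Vijayaraghavan (2026) show for a robust subspace recovery problem.

## 5 Proofs

All positive results are proved by checking two conditions.

**Lemma 5.1.** *Span merging clusters exactly, under either stopping rule, if:*

*(I) $\operatorname{aff}(V(A),V(A'))<\theta$ whenever $A$ and $A'$ lie in different clusters;*

*(II) every partition of a cluster into at least two parts has two parts with $\operatorname{aff}(V(A),V(A'))\ge\theta$.*

*Proof.* Suppose that the current partition strictly refines the true one. It has more than $k$ groups, and by (II) its largest affinity is at least $\theta$. By (I), the next merge stays inside a cluster. The algorithm therefore reaches the true partition, where both rules stop it. ∎

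### 5.1 Proof of Theorem 3.1

The first lemma explains why the spread of the points is irrelevant: subspaces whose dimensions exceed the available room must have large affinity.

**Lemma 5.2 (Welch bound for spans).** *Let $V_1,\dots,V_m$, $m\ge2$, be nonzero subspaces of a space of dimension $r_0$. Let $a_j=\dim V_j$ and $q\ge1$. If some $a_j=r_0$, or if $\sum_ja_j\ge r_0+q$, then*
$$\max_{i\ne j}\operatorname{aff}(V_i,V_j)^2\ge\frac{q}{r_0(r_0+q-1)}.$$

*Proof.* If $a_j=r_0$, then $\operatorname{aff}(V_i,V_j)^2=1/r_0$ for every $i$, which suffices. Otherwise let $n=\sum_ja_j$. The matrix $M=\sum_jP_{V_j}$ has trace $n$ and rank at most $r_0$, so $\|M\|_F^2\ge n^2/r_0$. Hence
$$\sum_{i\ne j}a_ia_j\operatorname{aff}(V_i,V_j)^2=\|M\|_F^2-n\ge\frac{n(n-r_0)}{r_0}.$$
Since $\sum_{i\ne j}a_ia_j\le n(n-1)$, some squared affinity is at least $(n-r_0)/(r_0(n-1))$. This expression is nondecreasing in $n$, and $n\ge r_0+q$. ∎

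**Lemma 5.3 (Perturbation of span incoherence).** *If $\Psi$ is $(\Gamma/10)$-graded, it has distortion $1/10$ on each $\mathcal U_\ell$. Moreover, for $A,A'$ in different clusters,*
$$\operatorname{aff}(\Psi L(A),\Psi L(A'))<\alpha+\Gamma/4.$$

*Proof.* Put $\gamma=\Gamma/10$. Then $\gamma\sqrt r\le1/10$, which gives the first claim.

Let $Q,Q'$ be orthonormal bases of $L(A),L(A')$, with $a\ge a'$ columns respectively. The sum of these spaces is spanned by at most $2a$ data points, so $\Psi$ has distortion $\epsilon=\gamma\sqrt a$ on it. The Gram matrices of $\Psi Q$ and $\Psi Q'$ therefore have eigenvalues at least $1-\epsilon$. Also, the $a\times a'$ matrix $Q^\top(\Psi^\top\Psi-I)Q'$ has operator norm at most $\epsilon$, and hence Frobenius norm at most $\epsilon\sqrt{a'}=\gamma\sqrt{aa'}$.

Orthonormalizing $\Psi Q$ and $\Psi Q'$ gives
$$\operatorname{aff}(\Psi L(A),\Psi L(A'))\le\frac{\|Q^\top\Psi^\top\Psi Q'\|_F}{(1-\epsilon)\sqrt{aa'}}\le\frac{\alpha+\gamma}{1-\gamma\sqrt r}.$$
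Since $(\alpha+\gamma)\sqrt r\le\tau\sqrt r\le1$, the right side is at most $\alpha+\gamma+\gamma/0.9<\alpha+\Gamma/4$. ∎

*Proof of Theorem 3.1.* Lemma 5.3 gives (I). It also shows that $\Psi$ is injective on each $\mathcal U_\ell$, so $\dim V(A)=\dim L(A)$ for $A\subseteq S_\ell$. Definition 3.2 and Lemma 5.2, applied inside $\Psi\mathcal U_\ell$, give (II). The Gaussian statement follows from Proposition 2.1. ∎

*Proof of Corollary 3.1.* Call the first $r_\ell+q_\ell$ points of cluster $\ell$ its *core*. The cores form a data set of $N_0$ points with surpluses $q_\ell$ and span incoherence at most $\alpha$. With probability at least $1-\delta$, (I) and (II) hold for this data set.

A point $y$ of another cluster cannot lie in $\mathcal U_\ell$, since that would give $\alpha\ge r_\ell^{-1/2}\ge\tau$. As $p>r$, almost surely $\Psi y\notin\Psi\mathcal U_\ell$. So the membership test never places a point in a wrong cluster.

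Now argue by induction on the points read. While every group span is spanned by core points of one cluster, (I) prevents wrong merges. After each point is processed, all affinities are below $\tau$. By (II), a core that has been read completely is thus a single group, with span $\Psi\mathcal U_\ell$. Later points of that cluster join this group without changing its span. Merging is therefore invoked at most $N_0$ times. ∎

### 5.2 Proof of Theorem 3.2

By (3.3) and $\Gamma\le r^{-1/2}$, we have $\eta\le t/(48r)$ and $t<1/3$.

**Lemma 5.4 (Skeletons).** *Let $B$ be a skeleton of a nonempty $A\subseteq S_\ell$. Put $a=|B|$, $V=V(A)$ and $W=\Psi L(B)$. Then $\dim V=\dim W=a$, and*
$$1\le\dim_s(A)\le a\le r_\ell,\qquad \|P_V-P_W\|_F\le6a\eta/t.$$

*Proof.* Since $\Phi(B)\ge1$, the columns of $\widetilde X_B$ are independent. Local optimality under the three kinds of move gives the following.

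1. Each $\tilde x_j$, $j\in A$, is within distance $2t$ of $V$.
2. Each $\tilde x_b$, $b\in B$, is at distance at least $t/2$ from the span of the other skeleton points.
3. For $j\in A$, we have $P_V\tilde x_j=\widetilde X_Bc$ with $\|c\|_\infty\le2$. This holds because exchanging $b$ for $j$ multiplies the volume by at least $|c_b|$.

By item 2, $\|\widetilde X_Bc\|\ge(t/2)\|c\|_\infty$ for all $c$. If $\widetilde Y_B$ had dependent columns, it would have a null vector $c\ne0$ with at most $r+1$ nonzero entries. Then
$$\|\widetilde X_Bc\|\le2\eta(r+1)\|c\|_\infty\le(t/12)\|c\|_\infty,$$
a contradiction. Hence $\dim W=a\le r_\ell$.

For $j\in A$, take $c$ from item 3. By item 1,
$$\|\Psi(y_j-Y_Bc)\|\le2t+2\eta(1+2a)\le17t/8.$$
As $\Psi$ has distortion $1/10$ on $\mathcal U_\ell$, we get $\|y_j-Y_Bc\|\le3t\le s$. Thus $\dim_s(A)\le a$. Also $\dim_s(A)\ge1$, because $s<1$.

By item 2, the rows of the pseudoinverse $\widetilde X_B^+$ have norm at most $2/t$. Hence $(I-P_W)P_V=(I-P_W)\widetilde Z_B\widetilde X_B^+$ is a sum of $a$ matrices of rank at most one, each of norm at most $4\eta/t$. Since $V$ and $W$ have equal dimension,
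$$\|P_V-P_W\|_F=\sqrt2\,\|(I-P_W)P_V\|_F\le6a\eta/t.\qquad∎$$

*Proof of Theorem 3.2.* Take two groups, each inside a cluster, with spaces $V,W$ and $V',W'$ as in Lemma 5.4. Then
$$|\operatorname{aff}(V,V')-\operatorname{aff}(W,W')|\le\frac{6\eta}{t}\cdot\frac{a+a'}{\sqrt{aa'}}\le\frac{12\sqrt r\,\eta}{t}\le\frac\Gamma4. \tag{5.1}$$
For groups in different clusters, Lemma 5.3 and (5.1) give $\operatorname{aff}(V,V')<\alpha+\Gamma/2=\theta$. This is (I).

Now partition $S_\ell$ into at least two parts $A_j$, with spaces $W_j\subseteq\Psi\mathcal U_\ell$ of dimensions $a_j$. If no $a_j$ equals $r_\ell$, then every $\dim_s(A_j)<r_\ell$, and so $\sum_ja_j\ge r_\ell+q_\ell$. In either case, Lemma 5.2 gives a pair with $\operatorname{aff}(W_i,W_j)\ge\tau$. By (5.1), (II) follows.

Finally, all $\|\tilde x_i\|\le2$, so $\Phi\le(2/t)^p$. Each skeleton is therefore found in $O(p\log(2/t))$ moves. Proposition 2.1 gives the Gaussian statement. ∎

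### 5.3 Proof of Corollary 3.2

The points are almost surely in general position. Taking $q_\ell=|S_\ell|-r_\ell$ gives $\tau^2\ge(1-1/\kappa)/r$.

Put $\beta=40\log N$. Let $A\subseteq S_\ell$ have size $a\le r_\ell$, and let $M$ be a matrix with range in $\mathcal U_\ell$ that is independent of the points in $A$. Apply Lemma B.2 to each left singular vector of $M$. Except with probability $N^{1-10a}$, we obtain
$$\|P_{L(A)}M\|_F^2\le(\beta a/r_\ell)\|M\|_F^2. \tag{5.2}$$

To bound $\alpha$, it suffices to consider $A\subseteq S_\ell$ and $A'\subseteq S_{\ell'}$ of sizes $a\le r_\ell$ and $a'\le r_{\ell'}$, with $a\ge a'$. Two applications of (5.2) give
$$\|P_{L(A)}P_{L(A')}\|_F^2\le\frac{\beta a}{r_\ell}\|P_{\mathcal U_\ell}P_{L(A')}\|_F^2\le\frac{\beta^2aa'}{r_\ell r_{\ell'}}\|P_{\mathcal U_\ell}P_{\mathcal U_{\ell'}}\|_F^2.$$
For each $a$, the first inequality is needed for at most $N^{2a}$ pairs $(A,A')$. For each $a'$, the second is needed for at most $N^{a'+1}$ pairs $(A',\ell)$. The total failure probability is at most $4N^{-7}$.

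Outside this event, $\alpha\le\beta\max_{\ell\ne\ell'}\operatorname{aff}(\mathcal U_\ell,\mathcal U_{\ell'})\le\tau/2$. Apply Theorem 3.1 with $\delta=1/N$. ∎

### 5.4 Proof of Theorem 4.1

Let each of the clusters $2,\dots,k$ be in general position and contain an orthonormal basis of its subspace. Call these basis vectors $w_1,\dots,w_m$, where $m=(k-1)r$.

Fix orthonormal $x,e\in\mathcal U_1$ and a sequence of values $\xi\to0$. For each $\xi$, let cluster $1$ consist of $x$ and $n-1$ unit vectors within distance $\xi$ of $e$, all in general position.

A hat denotes a projected and normalized vector. The vectors $\hat x,\hat e,\hat w_1,\dots,\hat w_m$ are independent and uniform on the sphere, and the $\hat w_j$ almost surely span $\mathbb R^p$. By exchangeability, the event
$$|\langle\hat x,\hat e\rangle|<\max_j|\langle\hat x,\hat w_j\rangle| \tag{5.3}$$
has probability $m/(m+1)>1-1/m$. By Fatou's lemma, it suffices to show that on this event, for all sufficiently small $\xi$, subspace detection fails at $x$ for every $\lambda$.

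Suppose not. Along a subsequence, there are $\lambda\ge0$ and a nonzero optimal $c$ supported on cluster $1$. The optimality conditions, or linear programming duality when $\lambda=0$, give a vector $\nu$ such that
$$\hat x=\widehat Xc+\lambda\nu,\qquad\langle\hat x_j,\nu\rangle=\operatorname{sign}c_j\ \text{ if }c_j\ne0,$$
and $|\langle\hat x_j,\nu\rangle|\le1$ for all data points other than $x$.

Since the $\hat w_j$ span $\mathbb R^p$, the norm of $\nu$ is bounded independently of $\xi$. Also $\|\nu\|\ge1$ and $\|c\|_1+\lambda\|\nu\|^2=\langle\hat x,\nu\rangle$, so $c$ and $\lambda$ are bounded too.

All points in the support of $c$ tend to $\hat e$. As $\nu$ is bounded, their coefficients eventually share one sign $\sigma$. Passing to a convergent subsequence, we obtain $a,\lambda\ge0$ and $\nu$ with
$$\hat x=\sigma a\hat e+\lambda\nu,\qquad\langle\hat e,\nu\rangle=\sigma,\qquad|\langle\hat w_j,\nu\rangle|\le1.$$
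Then $|\langle\hat x,\hat e\rangle|=a+\lambda\ge|\langle\hat x,\hat w_j\rangle|$ for all $j$, contradicting (5.3). ∎

### 5.5 Proof of Theorem 4.2

**Lemma 5.5.** *For $1\le q\le r$, there are $r+q$ unit vectors in general position in $\mathbb R^r$ whose pairwise inner products are at most $5\sqrt q/r$ in absolute value. For $q=1$, the bound $1/r$ is attainable.*

*Proof.* For $q=1$, take a regular simplex. In general, put $b=\lfloor(r+q)/(2q)\rfloor\ge1$. Then $2qb\le r+q$ and $r<(2b+1)q\le3bq$.

Let $H$ be a $q\times q$ orthogonal matrix with entries at most $\sqrt{2/q}$ in absolute value, such as the discrete cosine transform. With $J_b$ the $b\times b$ all-ones matrix, form
$$E=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}\otimes\frac{J_b}{b},$$
and pad it with zeros to order $r+q$. Its diagonal is zero, and its nonzero eigenvalues are $\pm1$, each with multiplicity $q$.

Thus $I+E$ is the Gram matrix of $r+q$ unit vectors spanning $\mathbb R^r$. Their inner products are at most $\sqrt{2/q}/b\le3\sqrt{2q}/r<5\sqrt q/r$ in absolute value. A small generic perturbation on the sphere puts them in general position. ∎

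*Proof of Theorem 4.2.* (a) Since $\epsilon<1$, the map $\Psi$ is injective on each $\mathcal U_\ell$, and (II) holds as in Theorem 3.1.

For (I) we use Wielandt's argument. Take $u\in\mathcal U_\ell$ and $v\in\mathcal U_{\ell'}$, $\ell\ne\ell'$, with $\|\Psi u\|=\|\Psi v\|=1$ and $g=\langle\Psi u,\Psi v\rangle\ge0$. By orthogonality $\|u+v\|=\|u-v\|$, so
$$\frac{1+g}{1-g}=\frac{\|\Psi(u+v)\|^2}{\|\Psi(u-v)\|^2}\le\frac{1+\epsilon}{1-\epsilon}.$$
Hence $g\le\epsilon$. All affinities across clusters are therefore at most $\epsilon<\tau$.

(b) Let $F=(f_1,\dots,f_n)$, $n=r+q$, be given by Lemma 5.5. In $(\mathbb R^n\otimes\mathbb R^r)\oplus(\mathbb R^r\otimes\mathbb R^n)$, define for $i,j\in[n]$
$$y_{ij}=(e_i\otimes f_j,\,0),\qquad y'_{ij}=(0,\,f_i\otimes e_j),\qquad\Psi(u,v)=(F\otimes I)u+(I\otimes F)v.$$
Cluster $Y$ by the index $i$ and $Y'$ by the index $j$. In both data sets, the clusters are mutually orthogonal copies of $F$. Moreover, $\Psi y_{ij}=f_i\otimes f_j=\Psi y'_{ij}$.

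For $i\ne i'$ and $u,u'\in\mathbb R^r$,
$$\big|\|f_i\otimes u+f_{i'}\otimes u'\|^2-\|u\|^2-\|u'\|^2\big|=2|\langle f_i,f_{i'}\rangle\langle u,u'\rangle|\le\epsilon(\|u\|^2+\|u'\|^2).$$
This is the distortion bound for $Y$. The bound for $Y'$ is symmetric. ∎

### 5.6 Proof of Theorem 4.3

Let $\pi:[n]\to[N]$ be the random placement, and put $\omega=5\sqrt q/r$. Given $\pi$, the $p$ rows are independent $\mathcal N(0,I+E)$ vectors. Here $E$ has zero diagonal, is supported on the planted indices, and has entries at most $\omega$ in absolute value. Under $\mathbb Q$, the rows are standard Gaussian.

Let $h$ range over the orthonormal Hermite polynomials of $\mathbb Q$. By Cauchy–Schwarz, it suffices to prove $T\le1+N^{-1/3}$, where
$$T=\sum_{\deg h\le D}(\mathbb E_{\mathbb P}h)^2=\mathbb E_{\pi,\pi'}\sum_{\deg h\le D}\mathbb E[h\mid\pi]\,\mathbb E[h\mid\pi'].$$
Here $\pi'$ is an independent copy of $\pi$, with matrix $E'$.

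*Step 1: a generating function.* For $g\sim\mathcal N(0,I+E)$ we have $\mathbb E\,e^{\langle u,g\rangle-\|u\|^2/2}=e^{u^\top Eu/2}$, even when $I+E$ is singular. Thus $\mathbb E[h\mid\pi]$ vanishes when $\deg h$ is odd, and it is homogeneous of degree $m$ in $E$ when $\deg h=2m$. For small $z>0$ it follows that
$$\sum_hz^{\deg h/2}\,\mathbb E[h\mid\pi]\,\mathbb E[h\mid\pi']=\det(I-zEE')^{-p/2}. \tag{5.4}$$
Indeed, by Parseval's identity, the left side is the $L^2(\mathbb Q)$ inner product of the likelihood ratios for the covariances $I+\sqrt zE$ and $I+\sqrt zE'$. A Gaussian integral evaluates it.

*Step 2: a fixed overlap.* Let $O$ be the intersection of the two planted sets, and let $j=|O|$. Write $E_O,E'_O$ for the corresponding principal submatrices. For $i\ge1$,
$$|\operatorname{tr}(EE')^i|=|\operatorname{tr}(E_OE'_O)^i|\le x^i,\qquad x:=\|E_O\|_F\|E'_O\|_F\le j^2\omega^2.$$
If $j\le1$, then $x=0$ and the series (5.4) equals $1$.

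In general, the series equals $\exp\big(\frac p2\sum_{i\ge1}z^i\operatorname{tr}(EE')^i/i\big)$. Its coefficients are therefore dominated by those of $(1-zx)^{-p/2}$. For $m\le D/2$, the coefficient of $z^m$ is at most
$$\frac{((p+D)x/2)^m}{m!}\le\frac{(D(p+D)x/4)^m}{(m!)^2},$$
where we used $m!\le(D/2)^m$. Since $\sum_mv^{2m}/(m!)^2\le e^{2v}$ for $v\ge0$, these coefficients sum to at most
$$\exp\big(j\omega\sqrt{D(p+D)}\big)\le N^{j/6}.$$

*Step 3: averaging.* Since $N\ge8r^3\ge n^3$,
$$\Pr(|O|=j)\le\binom nj\Big(\frac nN\Big)^j\le\frac{N^{-j/3}}{j!}.$$
Hence $T\le1+\sum_{j\ge2}N^{-j/6}/j!\le1+N^{-1/3}$. ∎

## 6 Conclusion

For sufficiently incoherent subspaces, the spread of the points does not limit how far the data can be compressed. With surplus $q\le r$, a dimension of order $r^2q^{-1}\log N$ suffices for efficient exact clustering, and this order is necessary for low-degree tests. SSC has no comparable guarantee.

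Two limitations remain. Our condition $\alpha<\tau$ is not comparable to $\mu<\rho$, since many well-spread points let SSC handle subspaces that are closer together. Also, the hard instance in Theorem 4.3 uses many one-dimensional clusters, and we do not know whether the bound persists when all subspaces have the same dimension.

## Appendix A. Proof of Proposition 2.1

Let $\Lambda=\log(N/\delta)>1$. Fix $m\le r$ and a subspace of dimension at most $2m$. Apply Lemma B.1 with $u=\sqrt{8m\Lambda}$. Except with probability $2(\delta/N)^{4m}$, the singular values of $\Psi$ on this subspace lie in $[1-\zeta,1+\zeta]$, where
$$\zeta=(\sqrt2+\sqrt8)\sqrt{m\Lambda/p}\le\gamma\sqrt m/3\le1.$$
The distortion is then at most $3\zeta\le\gamma\sqrt m$. There are at most $N^{2m}$ relevant spans, so the total failure probability is at most $2\sum_{m\ge1}(\delta^4/N^2)^m\le\delta/2$.

The same estimate with $m=1$, applied to each $z_i$, gives $\|\Psi z_i\|\le2\eta$ for all $i$, except with probability $2N(\delta/N)^4\le\delta/2$. ∎

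## Appendix B. Tail inequalities

**Lemma B.1 (Davidson and Szarek, 2001).** *Let $G$ be a $p\times a$ standard Gaussian matrix with $a\le p$, and let $u>0$. With probability at least $1-2e^{-u^2/2}$, all singular values of $G$ are within $\sqrt a+u$ of $\sqrt p$.*

**Lemma B.2 (Dasgupta and Gupta, 2003).** *Let $v\in\mathbb R^n$ be a unit vector and $V$ a uniformly random $a$-dimensional subspace. For $\beta\ge6$,*
$$\Pr\big(\|P_Vv\|^2\ge\beta a/n\big)\le e^{a(1-\beta+\log\beta)/2}\le e^{-a\beta/4}.$$
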